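\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\K}{\mathcal{K}}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{The Second Moment of the LT Decoder\\ at Every Length and Every Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, conditioned on the LT decoder not having failed so far, the ripple size has standard deviation at most $\sqrt n/2$ and sub-Gaussian tails, where $n$ is the number of collected output symbols. This holds for every message length $k$, every degree distribution and every number $u$ of undecoded symbols, however unlikely the decoder is to get that far, and the constant $1/2$ is optimal. Maatouk and Shokrollahi had obtained $O(\sqrt k)$ for $u$ a constant fraction of $k$, assuming that the ripple never gets small. We also give a closed-form expression $V_0$ that equals the conditional variance up to $O(\sqrt\delta\,(V_0+2))$, provided that the probability $\delta$ of failure so far is at most $1/10$ and $n\ge k-u+5$. For a fixed degree distribution and nonnegative overhead, and $u$ linear in $k$, this error is exponentially small in $k$ as long as the limiting expected ripple has stayed positive. The earlier error term was of constant order.
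\end{abstract}

\section{Introduction}
We take LT-codes and their belief propagation decoder as known; background can be found in \cite{luby}, \cite{raptor}.

Throughout, an LT-code has $k$ input symbols and degree distribution $\Omega(x)=\sum_{d=1}^k\Omega_dx^d$, and the decoder has collected $n$ output symbols. At any step, the \textit{ripple} consists of the output symbols with exactly one undecoded neighbor, and the \textit{cloud} of those with at least two. Each step uses up a ripple element, so the decoder fails if it finds the ripple empty while some input symbol is still undecoded.

Karp et al. \cite{finite} gave a recursion for the joint distribution of the cloud and ripple sizes, and deduced the expected ripple size when the number $u$ of undecoded symbols is a constant fraction of $k$. In the same range, Maatouk and Shokrollahi \cite{ms} showed that the variance is $O(k)$ and expressed it up to terms of constant order. They assume that the ripple never drops below a small constant, and they name the removal of the restriction on $u$ as the next step. Darling and Norris \cite{dn} obtained a fluid limit and Gaussian fluctuations for a Poisson random hypergraph model, which Maneva and Shokrollahi \cite{maneva} applied to LT-codes. For LDPC codes, the corresponding second-order tool is covariance evolution \cite{amru}. These descriptions of the fluctuations are asymptotic, with a fixed degree distribution and on a linear time scale.

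We improve on \cite{ms} in two respects. First, we prove a variance bound with no restriction on $k$, $n$, $u$ or $\Omega$. Let $R(u)$ and $\sigma_R^2(u)$ be the mean and the variance of the ripple size, not counting the element about to be used, given that the decoder has not failed so far. Theorem \ref{main} gives
\begin{equation}\label{intro}
\sigma_R^2(u)\le\min\{n/4,\;R(u)+u+1\},
\end{equation}
together with tail bounds on both of these scales. The second term is the relevant one near the end of decoding. The conditioning cannot be dropped: without it, there are degree distributions (depending on $k$) for which the variance is of the order of $k^2$.

Second, we determine the variance when failure is unlikely. Theorem \ref{exact} gives closed forms for $R(u)$ and $\sigma_R^2(u)$, with explicit errors that vanish with the failure probability, whenever that probability is at most $1/10$ and $n\ge k-u+5$. It also gives a Berry--Esseen bound that is uniform in all parameters, and a bound on the failure probability itself that reaches the last decoding step.

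Both results come from solving the recursion of \cite{finite} exactly instead of approximating it by differential equations. The solution shows that the state generating function becomes log-concave once it is multiplied by one linear factor per decoding step. Several ingredients are borrowed. Driving an exploration process by independent exponential variables is in the spirit of Sellke's construction for epidemics \cite{sellke}, and our domain of integration is a rescaled Stanley--Pitman polytope \cite{sp}. Pr\'ekopa's theorem is applied in logarithmic coordinates, as in \cite{cfm}. The passage from a log-concave generating polynomial to its tangent bound is as in \cite{anari}.

\section{Preliminaries - a recursion for the state of the decoder}\label{prelim}
The output symbols are independent. Each draws a degree $d$ from $\Omega$ and then a uniformly random set of $d$ neighbors. At each step the decoder uses a uniformly random ripple element. Let $p_{c,r,u}$ be the probability that it reaches the step with $u$ undecoded symbols with cloud size $c$ and ripple size $r$. Following \cite{finite}, its \textit{state generating function} is
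\[
P_u(x,y)=\sum_{c\ge0,\,r\ge1}p_{c,r,u}\,x^cy^{r-1}.
\]
Let $A_u$ be the event that the decoder reaches this step with $r\ge1$, and put $X_u=r-1$ on $A_u$. We write
\[
\delta_u=1-\Pr[A_u]=1-P_u(1,1),\qquad R(u)=\E[X_u\mid A_u],\qquad \sigma_R^2(u)=\Var(X_u\mid A_u).
\]
In particular, $\delta_1$ is the error probability of the decoder.

The probabilities that an output symbol has exactly one, no, or at least two neighbors in a \textit{fixed} set of $u$ input symbols are
\[
a_u=u\sum_d\Omega_d\frac{\binom{k-u}{d-1}}{\binom kd},\qquad
b_u=\sum_d\Omega_d\frac{\binom{k-u}{d}}{\binom kd},\qquad
\gamma_u=1-a_u-b_u .
\]
In this notation the recursion of Karp et al. reads as follows.

\begin{theorem}\cite{finite}\label{kls}
We have $P_k(x,y)=\left((\gamma_kx+a_ky)^n-(\gamma_kx)^n\right)/y$ and, for $u=k,\ldots,2$,
\begin{equation}\label{rec}
P_{u-1}(x,y)=\frac1y\left[P_u\Big(x(1-p_u)+yp_u,\;\frac1u+y\Big(1-\frac1u\Big)\Big)-P_u\Big(x(1-p_u),\frac1u\Big)\right],
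\end{equation}
where
\[
p_u=\frac{u-1}{\gamma_u}\sum_d\Omega_d\frac{\binom{k-u}{d-2}}{\binom kd}
\]
is the probability that a cloud element joins the ripple. (If $\gamma_u=0$, the sum vanishes and we set $p_u=0$.)
\end{theorem}

\medskip
Pascal's rule gives
\begin{equation}\label{pascal}
a_{u-1}=\Big(1-\frac1u\Big)a_u+\gamma_up_u,\qquad b_{u-1}=b_u+\frac{a_u}u,\qquad \gamma_{u-1}=\gamma_u(1-p_u).
\end{equation}

The quantity studied in \cite{ms} is the variance of the variable that equals $X_u$ on $A_u$ and $0$ elsewhere. It is
\begin{equation}\label{uncond}
(1-\delta_u)\,\sigma_R^2(u)+\delta_u(1-\delta_u)\,R(u)^2 .
\end{equation}
The second term comes from decoding failure. In the conference version of \cite{ms}, failure is set aside by assuming that the ripple size stays at least $3$ (for the bound $O(k)$) or at least $4$ (for the expression up to $O(1)$). That paper also replaces $p_u$ by an approximation. We do neither.

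We will use three classical results.
\begin{itemize}
\item \textit{Pr\'ekopa's theorem} \cite{prekopa}. If $f:\mathbb R^i\times\mathbb R^j\to[0,\infty)$ is log-concave, then so is $z\mapsto\int f(w,z)\,dw$.
\item \textit{Hoeffding's lemma} \cite{hoeffding}. For $p\in[0,1]$ and real $\theta$, we have $1-p+pe^\theta\le e^{p\theta+\theta^2/8}$.
\item \textit{The Berry--Esseen theorem} \cite[Sec. XVI.5]{feller}. Let $W_i$ be finitely many independent centered variables with total variance $\tau^2>0$. Then the distribution function of $\sum W_i/\tau$ is uniformly within $O(\sum\E|W_i|^3/\tau^3)$ of the standard normal distribution function $\Phi$, with an absolute constant.
\end{itemize}

\section{An Expression for the State Generating Function}\label{solution}
Fix $1\le u\le k$ and put
\[
m=k-u+1,\qquad N=n-m,\qquad q_j=u/j\quad(u\le j\le k).
\]
The event $A_u$ requires $m$ distinct output symbols, so we assume $N\ge0$ from now on. For $s=(s_u,\ldots,s_k)$ and $u\le v\le k$, define
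\[
\xi_v(s)=a_v-\sum_{j=v}^k\frac vj\,s_j,\qquad \eta_v(s)=b_v-\sum_{j=v}^k\Big(1-\frac vj\Big)s_j,
\]
and let
\[
K_u=\{s\in[0,\infty)^m:\ \xi_v(s)\ge0\text{ for all }u\le v\le k\}.
\]
We have $\eta_k=0$, and (\ref{pascal}) gives $\eta_{v-1}=\eta_v+\xi_v/v$. Hence $\eta_u\ge0$ on $K_u$. Moreover,
\begin{equation}\label{mass}
\gamma_u+\xi_u(s)+\eta_u(s)=1-\sum_{j=u}^ks_j ,
\end{equation}
so $K_u$ lies in the simplex $\sum s_j\le1$.

\begin{claim}\label{integral}
We have
\[
P_u(x,y)=\frac{n!}{N!}\int_{K_u}\big(\gamma_ux+\xi_u(s)\,y+\eta_u(s)\big)^N\,ds .
\]
\end{claim}

\begin{pf}
We use downward induction on $u$, with the identity
\begin{equation}\label{ftc}
\frac{(B+\xi y)^i-B^i}{y}=i\int_0^{\xi}\big(B+(\xi-t)y\big)^{i-1}dt\qquad(i\ge1).
\end{equation}
The case $u=k$ is (\ref{ftc}) with $B=\gamma_kx$, $\xi=a_k$ and $i=n$.

Suppose that the claim holds for some $u\ge2$, and that $N\ge1$. For $s\in K_u$, put
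\[
B=\gamma_{u-1}x+\eta_u+\frac{\xi_u}u,\qquad \xi'=\Big(1-\frac1u\Big)\xi_u+\gamma_up_u\ge0 .
\]
The two substitutions in (\ref{rec}) turn $\gamma_ux+\xi_uy+\eta_u$ into $B+\xi'y$ and $B$, respectively. Apply (\ref{ftc}) with $\xi=\xi'$ and $i=N$, and call the new variable $s_{u-1}$. By (\ref{pascal}), $\xi'-s_{u-1}=\xi_{u-1}$ and $B=\gamma_{u-1}x+\eta_{u-1}$. The conditions $s\in K_u$ and $0\le s_{u-1}\le\xi'$ define $K_{u-1}$, and the prefactor becomes $n!/(N-1)!$. This is the claim for $u-1$.
\end{pf}

The integral has a probabilistic meaning. Let $E_u,\ldots,E_k$ and $E'_1,\ldots,E'_{N+1}$ be $n+1$ independent exponential variables of mean $1$. Put
\[
\Gamma=\sum_{i=1}^{N+1}E_i',\qquad S_j=\frac{E_j}{\Gamma+E_u+\cdots+E_k},\qquad H=\sum_{j=u}^k(a_u-q_j)E_j .
\]
The vector $S=(S_u,\ldots,S_k)$ has the Dirichlet density $\frac{n!}{N!}(1-\sum s_j)^N$ on the simplex. Let $\K$ be the event $S\in K_u$, and let
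\begin{equation}\label{Z}
Z=\frac{\xi_u(S)}{1-\sum_jS_j}=a_u+\frac H\Gamma .
\end{equation}
By (\ref{mass}), $0\le Z\le1$ on $\K$, and Claim \ref{integral} at $x=1$ says that $P_u(1,y)=\E[\mathbf 1_\K\,(1-Z+Zy)^N]$. We have proved the following.

\begin{theorem}\label{mixed}
If $n\ge k-u+1$, then $\Pr[\K]=1-\delta_u$. If this probability is positive, the law of $X_u$ given $A_u$ is the mixture of the binomial laws $\mathrm{Bin}(N,Z)$, with $Z$ conditioned on $\K$.
\end{theorem}

\medskip
In particular, for $N\ge1$ the law of total variance gives
\begin{equation}\label{total}
R(u)=\E[NZ\mid\K],\qquad \sigma_R^2(u)=R(u)\Big(1-\frac{R(u)}N\Big)+\Big(1-\frac1N\Big)\Var(NZ\mid\K).
\end{equation}

\section{A Universal Bound on the Variance of the Ripple Size}\label{universal}
In this section we assume only that $\Pr[A_u]>0$. Define
\[
Q_1(u)=\sum_{j=u}^k\frac uj,\qquad Q_2(u)=\sum_{j=u}^k\frac{u^2}{j^2},
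\]
and note that $1\le Q_2\le Q_1\le m$ and $Q_2\le u+1$. We drop the argument $u$ when no confusion can arise.

By (\ref{total}), the ripple size is at least as dispersed as a binomial variable with $N$ trials and the same mean. To get a bound in the other direction, we homogenize $P_u$ and multiply it by $m$ linear forms. Let
\[
Y_j=q_jy+(1-q_j)z,\qquad G(x,y,z)=z^NP_u(x/z,y/z)\prod_{j=u}^kY_j .
\]
Then $G$ is a nonzero homogeneous polynomial of degree $n$ with nonnegative coefficients.

\begin{claim}\label{logconcave}
The function $\ln G$ is concave on $(0,\infty)^3$.
\end{claim}

\begin{pf}
Put $L=\gamma_ux+a_uy+b_uz$. Then $\gamma_ux+\xi_uy+\eta_uz=L-\sum_jY_js_j$, so by Claim \ref{integral},
\[
G=\frac{n!}{N!}\,\prod_jY_j\int_{K_u}\Big(L-\sum_jY_js_j\Big)^Nds .
\]
Substitute $s_j=e^{w_j}/Y_j$. The Jacobian cancels the product of the $Y_j$, and we get
\begin{equation}\label{logcoord}
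G(x,y,z)=\frac{n!}{N!}\int_{\mathbb R^m}e^{\sum_jw_j}\Big(L-\sum_je^{w_j}\Big)^N\mathbf 1_{\mathcal C}(w,x,y,z)\,dw,
\end{equation}
where $\mathcal C\subseteq\mathbb R^m\times(0,\infty)^3$ is defined by the inequalities
\[
\sum_{j=v}^k\frac vj\,\exp(w_j-\ln Y_j)\le a_v\qquad(u\le v\le k).
\]
Each $Y_j$ is linear and positive. Hence $w_j-\ln Y_j$ is convex in $(w,x,y,z)$, and so is its exponential. It follows that $\mathcal C$ is convex. The function $L-\sum_je^{w_j}$ is concave, and on $\mathcal C$ it equals $\gamma_ux+\xi_uy+\eta_uz\ge0$. The integrand of (\ref{logcoord}) is therefore jointly log-concave in $(w,x,y,z)$, and Pr\'ekopa's theorem applies.
\end{pf}

\begin{claim}\label{tangent}
Let $\mu=R(u)+Q_1(u)$. Then $0\le\mu\le n$, and for all $y>0$,
\begin{equation}\label{pgf}
\E[y^{X_u}\mid A_u]\,\prod_{j=u}^k\big(1+q_j(y-1)\big)\le\Big(1+\frac\mu n(y-1)\Big)^n .
\end{equation}
\end{claim}

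\begin{pf}
The left-hand side is $G(1,y,1)/G(1,1,1)$. The partial derivatives of $\ln G$ at $(1,1,1)$ are nonnegative and sum to $n$ by homogeneity, and the one with respect to $y$ is $\mu$. Put $\ell=1+\mu(y-1)/n>0$. For $\lambda>0$, bounding $\ln G(\lambda,\lambda y,\lambda)$ by the tangent plane at $(1,1,1)$ gives
\[
n\ln\lambda+\ln G(1,y,1)\le\ln G(1,1,1)+n\lambda\ell-n .
\]
Now take $\lambda=1/\ell$.
\end{pf}

The left-hand side of (\ref{pgf}) is the generating function of the sum of $X_u$ (given $A_u$) and independent Bernoulli variables of means $q_u,\ldots,q_k$. The right-hand side is that of $\mathrm{Bin}(n,\mu/n)$. The two sides have the same value and the same derivative at $y=1$, so their second derivatives there are ordered in the same way. This means that
\begin{equation}\label{varbound}
\sigma_R^2(u)+\sum_{j=u}^kq_j(1-q_j)\le\mu\Big(1-\frac\mu n\Big),
\end{equation}
where the sum equals $Q_1-Q_2$.

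Inequality (\ref{pgf}) also controls the tails. Let $\psi(\theta)=\ln\E[e^{\theta(X_u-R)}\mid A_u]$.

\begin{claim}\label{mgf}
We have $\psi(\theta)\le n\theta^2/8$ for all real $\theta$, and $\psi(\theta)\le\frac32(R+Q_2)\theta^2$ for $|\theta|\le1$.
\end{claim}

\begin{pf}
Take $y=e^\theta$ in (\ref{pgf}) and put $t=e^\theta-1$. By Hoeffding's lemma the right-hand side is at most $e^{\mu\theta+n\theta^2/8}$, and by convexity $1+q_jt\ge e^{q_j\theta}$. This gives the first bound.

For the second, bound the right-hand side by $e^{\mu t}$ to get
\[
\psi(\theta)\le R\,(t-\theta)+\sum_j\big(q_jt-\ln(1+q_jt)\big)=R\,(t-\theta)+\sum_jq_j^2\int_0^t\frac{r\,dr}{1+q_jr}.
\]
For $|\theta|\le1$ we have $t-\theta\le\theta^2$. If $0\le\theta\le1$, each integral is at most $t^2/2\le(e-1)^2\theta^2/2\le\frac32\theta^2$. If $\theta<0$, each integral is at most $t-\ln(1+t)=t-\theta$.
\end{pf}

Apply Markov's inequality to $e^{\theta(X_u-R)}$, first with $\theta=\pm4\lambda/n$ and then with $\theta=\pm\lambda/(3(R+Q_2)+\lambda)$. Together with (\ref{total}) and (\ref{varbound}), this proves our main theorem.

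\begin{theorem}\label{main}
Consider an LT-code with arbitrary parameters $(k,\Omega(x))$, any number $n$ of collected symbols, and any $1\le u\le k$ with $\Pr[A_u]>0$. Then
\begin{equation}\label{mainbound}
\sigma_R^2(u)\le R(u)+Q_2(u)-\frac{(R(u)+Q_1(u))^2}{n}\le\min\Big\{\frac n4,\;R(u)+u+1\Big\},
\end{equation}
and for all $\lambda\ge0$,
\[
\Pr\big[\,|X_u-R(u)|\ge\lambda\;\big|\;A_u\big]\le2\exp\left(-\max\left\{\frac{2\lambda^2}n,\;\frac{\lambda^2}{6(R(u)+u+1)+2\lambda}\right\}\right).
\]
If $N=n-k+u-1\ge1$, then also $\sigma_R^2(u)\ge R(u)(1-R(u)/N)$.
\end{theorem}

\medskip
The constant $1/4$ cannot be lowered. For $u=k$ and $\Omega_1=1/2$, the ripple size is $\mathrm{Bin}(n,1/2)$ conditioned to be positive, so $\sigma_R^2(k)/n\to1/4$ as $n\to\infty$. We will see below that the first inequality in (\ref{mainbound}) is tight in a much wider range.

\section{A Finite-Length Analysis of the Ripple Size}\label{finitelength}
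We now compute the moments by removing the conditioning on $\K$ in (\ref{total}). Write $a=a_u$ and $\delta=\delta_u$, and define
\begin{equation}\label{closed}
R_0(u)=na_u-Q_1(u),\qquad V_0(u)=na_u(1-a_u)-Q_1(u)+Q_2(u).
\end{equation}
Note that $V_0$ is the middle expression of (\ref{mainbound}) with $R_0$ in place of $R$. Let
\[
h=\E H=R_0-Na,\qquad \nu^2=\Var H=\sum_{j=u}^k(a-q_j)^2 .
\]
Since $\nu^2+Na^2=na^2-2aQ_1+Q_2$, we have
\begin{equation}\label{V0id}
V_0=(1-2a)R_0+\nu^2+Na^2 .
\end{equation}

\begin{claim}\label{moments}
If $N\ge4$ and $\delta\le1/10$, then $V_0\ge-1$ and
\[
|R-R_0|\le8\,\delta^{3/4}\sqrt{V_0+1},\qquad|\sigma_R^2-V_0|\le60\sqrt\delta\,(V_0+2).
\]
\end{claim}

\begin{pf}
Put $\kappa^2=\nu^2+h^2/N$ and $f(r)=r(1-r/N)$. Then (\ref{V0id}) becomes $V_0=f(R_0)+\kappa^2$. Let $\Theta=N/\Gamma$, which is independent of $H$. By (\ref{Z}),
\[
\Delta:=NZ-R_0=\Theta(H-h)+h(\Theta-1).
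\]
For $i\le4$ we have $\E\Gamma^{-i}=(N-i)!/N!$. Hence $\E\Theta=1$, $\E\Theta^2=N/(N-1)$, $\E\Theta^4\le11$, and
\[
\E(\Theta-1)^4=\frac{3(N+6)}{(N-1)(N-2)(N-3)}\le\frac{80}{N^2}.
\]
Also $\E(H-h)^4=3\nu^4+6\sum_j(a-q_j)^4\le9\nu^4$. It follows that $\E\Delta=0$ and $(1-1/N)\,\E\Delta^2=\kappa^2$. By the inequalities of Minkowski and Cauchy--Schwarz,
\[
(\E\Delta^4)^{1/2}\le\Big(99^{1/4}\nu+80^{1/4}\frac{|h|}{\sqrt N}\Big)^2\le19\kappa^2 .
\]

The complement $\K^c$ has probability $\delta\le1/10$, so H\"older's inequality gives
\begin{align*}
|R-R_0|&=\frac{|\E[\Delta\mathbf 1_{\K^c}]|}{1-\delta}\le5\,\delta^{3/4}\kappa,\\
\big|\E[\Delta^2\mid\K]-\E\Delta^2\big|&=\frac{|\delta\,\E\Delta^2-\E[\Delta^2\mathbf 1_{\K^c}]|}{1-\delta}\le22\sqrt\delta\,\kappa^2 .
\end{align*}
Since $(R-R_0)^2\le\frac52\sqrt\delta\,\kappa^2$, we get $|\Var(NZ\mid\K)-\E\Delta^2|\le25\sqrt\delta\,\kappa^2$. As $0\le R\le N$, we have $|f'(R)|\le1$, and therefore
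\begin{equation}\label{fdiff}
|f(R)-f(R_0)|\le|R-R_0|+\frac{(R-R_0)^2}N\le5\,\delta^{3/4}\kappa+\frac{25}4\,\delta^{3/2}\kappa^2 .
\end{equation}
The right-hand side is at most $\kappa+\kappa^2/4\le1+\kappa^2/2$, and $f(R)\ge0$. Thus $\kappa^2=V_0-f(R_0)\le V_0+1+\kappa^2/2$, that is,
\[
\kappa^2\le2(V_0+1).
\]
This proves $V_0\ge-1$ and the bound on $|R-R_0|$. The right-hand side of (\ref{fdiff}) is also at most $\sqrt\delta\,(3\kappa+\kappa^2)$. By (\ref{total}),
\[
|\sigma_R^2-V_0|\le\sqrt\delta\,(26\kappa^2+3\kappa)\le\sqrt\delta\,(28\kappa^2+2)\le60\sqrt\delta\,(V_0+2).
\]
\end{pf}

To bound $\delta$, and to describe the whole distribution of the ripple size, we use linear forms in the exponential variables. For $0\le l\le N+1$, let $\Gamma_l=E'_1+\cdots+E'_l$ and
\[
\Lambda_l=\Gamma_l-Z\Gamma=\sum_{j=u}^k(q_j-a)E_j+(1-a)\sum_{i\le l}E'_i-a\sum_{i>l}E_i' .
\]
All the coefficients lie in $[-a,1-a]$. By (\ref{V0id}),
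\begin{equation}\label{Lmoments}
\E\Lambda_l=l-R_0-a,\qquad \tau_l^2:=\Var\Lambda_l=V_0+(1-2a)(l-R_0)+a^2 .
\end{equation}

\begin{claim}\label{failure}
If $R_0(v)\ge0$ for all $u\le v\le k$, then
\begin{equation}\label{deltabound}
\delta_u\le\sum_{v=u}^k\exp\left(-\frac{R_0(v)^2}{2\,(V_0(v)+R_0(v)+1)}\right).
\end{equation}
\end{claim}

\begin{pf}
By Theorem \ref{mixed}, $\delta_u\le\sum_{v=u}^k\Pr[\xi_v(S)<0]$. The law of $(S_v,\ldots,S_k)$ is the same whether the construction is carried out for $u$ or for $v$. It thus suffices to bound the term $v=u$, which is $\Pr[\Lambda_0>0]$.

Since $R_0\ge0$, we have $a>0$ and $\tau_0^2\ge a^2>0$. Let $E$ be exponential of mean $1$, let $\beta\le1-a$, and let $\theta\ge0$ satisfy $\theta(1-a)<1$. Then
\[
\ln\E e^{\theta\beta(E-1)}=-\theta\beta-\ln(1-\theta\beta)\le\frac{\theta^2\beta^2}{2(1-\theta(1-a))}.
\]
Put $g=R_0+a=-\E\Lambda_0$ and $\theta=g/(\tau_0^2+(1-a)g)$. Summing over the coefficients of $\Lambda_0$ and using Markov's inequality gives
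\[
\Pr[\Lambda_0>0]\le\exp\left(-\frac{g^2}{2(\tau_0^2+(1-a)g)}\right).
\]
Finally, $g\ge R_0$, and (\ref{Lmoments}) gives $\tau_0^2+(1-a)g=V_0+a(R_0+1)\le V_0+R_0+1$.
\end{pf}

\begin{claim}\label{be}
There is an absolute constant $C$ such that, if $\delta<1$ and $V_0>0$,
\begin{equation}\label{bebound}
\sup_{t\in\mathbb R}\left|\Pr[X_u\le t\mid A_u]-\Phi\Big(\frac{t-R_0}{\sqrt{V_0}}\Big)\right|\le\delta+\frac C{\sqrt{V_0}} .
\end{equation}
\end{claim}

\begin{pf}
All implied constants in this proof are absolute, and we may assume $V_0\ge9$. The ratios $\Gamma_1/\Gamma,\ldots,\Gamma_N/\Gamma$ are distributed as the order statistics of $N$ uniform variables. They are independent of $\Gamma$ and the $E_j$, hence of $S$ and $Z$. On $\K$, and given $S$, the number of them that lie below $Z$ is therefore $\mathrm{Bin}(N,Z)$. Theorem \ref{mixed} gives
\[
\Pr[X_u\ge l\mid A_u]=\Pr[\Lambda_l<0\mid\K]\qquad(0\le l\le N+1),
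\]
where the two extreme cases hold because $0<Z\le1$ almost surely on $\K$. Removing the conditioning on the right changes the probability by at most $\delta$. Put $\rho=l-R_0$. We show that
\begin{equation}\label{local}
\Pr[\Lambda_l<0]=\Phi(-\rho/\sqrt{V_0})+O(1/\sqrt{V_0}).
\end{equation}

Suppose first that $|\rho|\le V_0/2$. By (\ref{Lmoments}), $|\tau_l^2-V_0|\le|\rho|+1$ and $V_0/2\le\tau_l^2\le2V_0$. The coefficients of $\Lambda_l$ have absolute value at most $1$, so the third absolute central moments of its terms sum to $O(\tau_l^2)$. The Berry--Esseen theorem gives $\Pr[\Lambda_l<0]=\Phi((a-\rho)/\tau_l)+O(1/\tau_l)$. Deleting $a$ changes this by $O(1/\sqrt{V_0})$. By the mean value theorem, replacing $\tau_l$ by $\sqrt{V_0}$ then changes it by
\[
O\Big(e^{-\rho^2/(4V_0)}\,|\rho|\,(|\rho|+1)\,V_0^{-3/2}\Big)=O(1/\sqrt{V_0}).
\]

Suppose next that $|\rho|>V_0/2$. Then $\tau_l^2\le3|\rho|+1$ and $|\E\Lambda_l|\ge|\rho|-1$. By Chebyshev's inequality, $\Pr[\Lambda_l<0]$ and $\Phi(-\rho/\sqrt{V_0})$ are both within $O(1/V_0)$ of the indicator of $\rho<0$. This proves (\ref{local}).

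For integers $l$ outside $[0,N+1]$, the probability $\Pr[X_u\ge l\mid A_u]$ keeps its endpoint value $1$ or $0$, and the Gaussian term only moves closer to that value. Passing from integers to real $t$ costs another $O(1/\sqrt{V_0})$.
\end{pf}

We collect the three claims and specialize them to the setting of \cite{ms}.

\begin{theorem}\label{exact}
Consider an LT-code with arbitrary parameters $(k,\Omega(x))$, let $1\le u\le k$ and $n\ge k-u+1$, and let $R_0$ and $V_0$ be given by (\ref{closed}).
\begin{enumerate}
\item If $n\ge k-u+5$ and $\delta_u\le1/10$, then
\[
|R(u)-R_0(u)|\le8\,\delta_u^{3/4}\sqrt{V_0(u)+1},\qquad|\sigma_R^2(u)-V_0(u)|\le60\sqrt{\delta_u}\,(V_0(u)+2).
\]
\item If $R_0(v)\ge0$ for all $u\le v\le k$, then $\delta_u$ satisfies (\ref{deltabound}).
\item If $\delta_u<1$ and $V_0(u)>0$, then the Gaussian approximation (\ref{bebound}) holds.
\end{enumerate}
\end{theorem}

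\medskip
\begin{theorem}\label{fixed}
Fix a polynomial degree distribution $\Omega$, an overhead $\epsilon\ge0$ and $\alpha_0\in(0,1)$ such that $(1+\epsilon)\Omega'(1-\alpha)+\ln\alpha>0$ for all $\alpha\in[\alpha_0,1]$. Let $n=(1+\epsilon)k$. There is $c>0$ such that, uniformly in $\alpha=u/k\in[\alpha_0,1]$ as $k\to\infty$,
\[
R(u)=R_0(u)+O(e^{-ck}),\qquad\sigma_R^2(u)=V_0(u)+O(e^{-ck}).
\]
The unconditioned variance (\ref{uncond}) is also $V_0(u)+O(e^{-ck})$, and
\[
V_0(u)=u\Big[(1+\epsilon)\,\Omega'(1-\alpha)\big(1-\alpha\,\Omega'(1-\alpha)\big)+\ln\alpha+1-\alpha\Big]+O(1).
\]
\end{theorem}

\begin{pf}
We have $a_u=\alpha\Omega'(1-\alpha)+O(1/k)$, $Q_1=-u\ln\alpha+O(1)$ and $Q_2=u(1-\alpha)+O(1)$. This gives the last formula. It also gives $R_0(u)=u\big((1+\epsilon)\Omega'(1-\alpha)+\ln\alpha\big)+O(1)$, which for large $k$ is at least a positive constant times $k$ throughout the range. Since $R_0\le n$ and $V_0\le n/4$, the bound (\ref{deltabound}) on $\delta_u$ is exponentially small. Also $N\ge u-1\ge4$ for large $k$. Now apply the first part of Theorem \ref{exact} and (\ref{uncond}).
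\end{pf}

In this setting, the two sides of the first inequality in (\ref{mainbound}) thus differ by an exponentially small amount. Outside it, Theorem \ref{exact} still gives $\sigma_R^2(u)/V_0(u)\to1$ and asymptotic normality along any sequence of parameters with $\delta_u\to0$, $V_0(u)\to\infty$ and $n\ge k-u+5$. The degree distribution may depend on $k$, and $u$ may be $o(k)$.

Maatouk and Shokrollahi proposed to certify a code by checking that the expected ripple size exceeds $c$ standard deviations at every step. The bound (\ref{deltabound}) gives a rigorous variant of their test. If $n\ge k$ and, for some $c\ge0$, we have $R_0(u)\ge0$ and $R_0(u)^2\ge c^2(V_0(u)+R_0(u)+1)$ for all $1\le u\le k$, then the error probability is at most $ke^{-c^2/2}$.

We end with an example showing that Theorem \ref{main} needs its conditioning. Let $k\ge1800$ be a multiple of $4$, and take
\[
n=k,\qquad u=\frac{3k}4,\qquad \Omega(x)=\frac{300}k\,x+\Big(1-\frac{300}k\Big)x^2 .
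\]
For $v=k-i\ge u$ we have $na_v\ge225+5i/4$ and $Q_2(v)\le Q_1(v)\le i+1$. Hence $R_0(v)\ge(300+i)/4$ and $V_0(v)+R_0(v)+1\le2R_0(v)+i+2\le6R_0(v)$. By (\ref{deltabound}),
\[
\delta_u\le\sum_{i\ge0}e^{-(300+i)/48}<\frac1{10},
\]
and Theorem \ref{exact} gives $R(u)\ge k/16-O(\sqrt k)$. On the other hand, the initial ripple is empty with probability $(1-300/k)^k$, so $\delta_u$ is bounded away from $0$. The unconditioned variance (\ref{uncond}) is therefore of the order of $k^2$, while $\sigma_R^2(u)\le k/4$.

\section{Conclusion}
We have solved the recursion for the state generating function of the LT decoder. The solution shows that, given that the decoder has not failed, the ripple size has variance at most $n/4$ and sub-Gaussian tails, for all code parameters and at all steps. When failure is unlikely and $n\ge k-u+5$, the mean and the variance are given by (\ref{closed}) up to explicit errors. Two questions are left open. One is to evaluate $R(u)$ and $\sigma_R^2(u)$ explicitly when the decoder is unlikely to reach step $u$; there we have the exact formula (\ref{total}) and the bounds of Theorem \ref{main}, but no closed form. The other is whether the bound $n/4$ persists when one conditions on the success of the entire decoding process.

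\end{document}
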